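# Supermatrix Rooted Triples Can All Be Wrong Under a Correctly Specified GTR Model with Discrete Gamma Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The SuperMatrix Rooted Triple method with maximum likelihood (SMRT-ML) estimates a species tree by fitting a clocklike tree to each set of three taxa in a concatenated alignment. It is consistent under the multispecies coalescent for the symmetric two-state model, and simulations have suggested that it remains consistent for more complex models. We show that it can fail under the general time-reversible (GTR) model with discrete gamma rates, with or without invariable sites, although the clock holds, the population size is constant, and the substitution model is correct. For every binary topology on three or more taxa, we construct parameters for which, with probability tending to 1, both wrong resolutions of every triple have higher likelihood than the correct one. The substitution parameters may be known, or estimated within any family of reversible rates-across-sites models that contains the truth. The construction uses very unequal base frequencies, a small gamma shape, and internal branches that are very short in coalescent units. In contrast, when both the data and the fitted models are Tamura–Nei models that favor transitions, every maximum likelihood triple is correct with probability tending to 1, whatever the rate distributions. GTR with a single rate or continuous gamma rates remains open.

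**Key words:** species tree, concatenation, rooted triple, statistical consistency, rate variation, lineage sorting.

## Introduction

Under incomplete lineage sorting, a concatenated alignment is a mixture of sites from different gene trees, and fitting one tree to it by maximum likelihood (ML) can give the wrong species tree. Kubatko and Degnan (2007) observed this in simulations with four taxa and a clock (see also Mendes and Hahn 2018). Roch and Steel (2015) proved it for six taxa. Roch et al. (2019) proved that fully partitioned ML can fail on four taxa without a clock, and Rickert et al. (2024) showed that concatenated parsimony can fail on five rooted taxa. ML can also fail on mixtures of nonclocklike trees that share one topology (Chang 1996; Štefankovič and Vigoda 2007).

Three clocklike taxa have appeared to be safe, because the most probable three-taxon gene tree always matches the species tree (see Degnan and Rosenberg 2006). DeGiorgio and Degnan (2010) built SMRT-ML on this fact. Their method infers each rooted triple from the concatenated alignment and combines the triples with a supertree algorithm. Using a theorem of Chor et al. (2007), they proved it consistent under the Cavender–Farris–Neyman (CFN) model. Zhu and Yang (2021) also found three-taxon concatenation to be consistent under the Jukes–Cantor (JC) model. From simulations with JC and GTR data, DeGiorgio and Degnan suggested that their theorem extends to more complex models. Their own analysis of yeast genes used GTR+Γ+I, with an outgroup in place of the clock.

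Here, we show that the theorem does not extend to GTR+Γ or GTR+Γ+I, where Γ is the discrete gamma distribution of Yang (1994). We keep the other assumptions of the theorem and obtain an example in which every triple is wrong (Theorem 5). To our knowledge, this is the first proof that lineage sorting alone can mislead concatenated ML on three taxa, the fewest possible. Like Roch and Steel (2015), we work near a star species tree. With three taxa, however, the three resolutions tie at the star, so continuity cannot produce a wrong answer. Instead, we show that the likelihood counts the signal from the internal branch as evidence against that branch.

We also prove that this reversal cannot occur under the model of Tamura and Nei (1993; TN93) with a transition bias (Theorem 8). That model includes the Kimura two-parameter and Hasegawa–Kishino–Yano models with a transition bias.

## Methods

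### Substitution Models

A *model* $(\pi,Q,\nu)$ consists of positive base frequencies $\pi$, a rate matrix $Q$ with $\pi_xQ_{xy}=\pi_yQ_{yx}$, and a distribution $\nu$ of site rates on $[0,\infty)$ that is not concentrated at 0. On an unrooted tree with leaves A, B, C and branch lengths $t=(t_A,t_B,t_C)$, the site pattern $(x,y,z)$ has probability

$$P_t(x,y,z)=\int\sum_{x'}\pi_{x'}\,e^{rt_AQ}(x',x)\,e^{rt_BQ}(x',y)\,e^{rt_CQ}(x',z)\,\nu(dr).$$

By reversibility, the clocklike tree ((AB)C) with node heights $u\le u'$ corresponds to $t=(u,u,2u'-u)$. The topologies ((AB)C), ((AC)B), and ((BC)A) therefore correspond to the vectors $(a,a,b)$, $(a,b,a)$, and $(b,a,a)$ with $0\le a\le b$. The star tree has $a=b$.

In GTR+Γ+I, a proportion $p\in[0,1)$ of sites have rate 0. The others fall into $K\ge2$ categories, each of probability

$$w=(1-p)/K.$$

The category rates are the means of the $K$ equally probable intervals of a gamma distribution with shape $\alpha$. Setting $p=0$ gives GTR+Γ.

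### SuperMatrix Rooted Triples

Let $\mathcal F$ be the family of models over which the likelihood is maximized. It contains a single model if the parameters are known. For three taxa with pattern frequencies $q$, the score of a topology $\tau$ is

$$\Lambda_\tau(q)=\sup\sum_{\mathbf x}q(\mathbf x)\log\hat P_t(\mathbf x).$$

The supremum is over models $(\hat\pi,\hat Q,\hat\nu)\in\mathcal F$ and clocklike $t$ of topology $\tau$, including stars. Hats mark fitted quantities. SMRT-ML chooses a topology of highest score for each triple and passes the results to a supertree algorithm. Because $t$ is free, the normalization of $\hat Q$ and $\hat\nu$ does not matter.

### Construction of the Example

Label the bases $0,1,2,3$, and call those in $R=\{1,2,3\}$ *rare*. Define constants $\mu_y$ and symmetric constants $F_{xy}$ by

$$(\mu_1,\mu_2,\mu_3)=(1,4,\tfrac18),\qquad F_{12}=48,\quad F_{23}=146,\quad F_{30}=10515,$$

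and $F_{10}=F_{20}=F_{13}=\varepsilon_*$, where $\varepsilon_*>0$ is fixed in Lemma 1. For small $\delta>0$, let

$$\pi_y=\delta\mu_y\ \ (y\in R),\qquad \pi_0=1-\delta\sum_{y\in R}\mu_y,\qquad Q_{xy}=\frac{\delta F_{xy}}{\pi_x}\ \ (x\ne y).\tag{1}$$

This is a GTR matrix with positive substitution rates, in which most substitutions follow the path 1–2–3–0.

Rescale the category rates so that the fastest equals 1, and let $\bar r>0$ be the sum of the other $K-1$. As $\alpha\to0$, a gamma variable with mean 1 tends to 0 in probability, so $\bar r\to0$. We take any $\alpha$ for which $\bar r\le\delta^8$.

Every population has the same size, chosen so that the mean waiting time for two lineages to coalesce is

$$T=\delta^2/\bar r\ \ge\ \delta^{-6}.$$

The usual parameter $\theta$, in expected substitutions per site, is then

$$\theta=2T\,w(1+\bar r)\,\delta\sum_{x\ne y}F_{xy}.\tag{2}$$

Finally, take any binary clocklike species tree $\sigma$ with positive branch lengths. Rescale it so that its most recent speciation occurs at time $s_0/2$, where $s_0$ is also fixed in Lemma 1.

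## Theory

We use the following assumptions throughout.

1. Gene trees follow the multispecies coalescent on a binary clocklike species tree with positive branch lengths, with one lineage sampled per species. Sites evolve on the gene trees under a model $(\pi,Q,\nu)$, with rates independent of the gene trees.
2. The $m$ loci are independent, and their lengths satisfy $\sum_i L_i^2/(\sum_i L_i)^2\to0$ as $m\to\infty$.

Consider a triple with species topology ((AB)C) and speciation times $\rho_1<\rho_0$. Let $f>0$ be the probability that the A and B lineages coalesce before $\rho_0$. The pattern distribution of the concatenated alignment is

$$P=(1-f)S+fD,\tag{3}$$

where $D$ is conditional on this coalescence and $S$ on its absence. The distribution $S$ is symmetric in all three taxa, and $D$ is symmetric in A and B.

Lemmas 1–4 concern the example. Let $W$ be the restriction of $-Q$ to $R$. This matrix does not depend on $\delta$, and it is self-adjoint and positive definite with respect to the weights $\mu$. Write its eigenvalues as $\gamma_1<\gamma_2\le\gamma_3$ and its $\mu$-orthonormal eigenvectors as $\varphi_j$. By the Perron–Frobenius theorem, we may take $\varphi_1>0$. Define

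$$\kappa_s(y,z)=\frac{e^{-sW}(y,z)}{\mu_z}=\sum_je^{-s\gamma_j}\varphi_j(y)\varphi_j(z),\qquad H_{yz}=\frac{\mu_y^2\mu_zF_{yz}}{\mu_y^2\mu_z+F_{yz}},$$

$$\Psi(\kappa)=\sum_{\substack{y,z\in R\\y\ne z}}H_{yz}\,[\kappa(y,y)-\kappa(y,z)]+\sum_{y\in R}F_{y0}\,\kappa(y,y).$$

The functional $\Psi$ will measure the support that the likelihood assigns to the true triple.

**Lemma 1.** *There are $\varepsilon_*>0$ and $s_0>0$ such that $2\gamma_3>3\gamma_1$ and $\Psi(\kappa_s)<0$ for all $s\ge s_0$.*

From now on, $O(\cdot)$ and $o(\cdot)$ refer to $\delta\to0$ and apply entrywise to arrays. These bounds, and the positive constants $c$ and $C_0$, depend only on $K$ and $\sigma$. They are uniform over the admissible $\alpha$, over $p$, over triples, and over fitted models.

Let $\Pi$ put mass $\pi_x$ on each constant pattern $(x,x,x)$, and let $\pi^{\otimes3}$ be the product distribution. Single substitutions on the three branches are described by

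$$U^A(x,y,z)=1_{y=z}\,\pi_yQ_{yx},\quad U^B(x,y,z)=1_{x=z}\,\pi_xQ_{xy},\quad U^C(x,y,z)=1_{x=y}\,\pi_yQ_{yz}.$$

Put $U=U^A+U^B+U^C$, and write KL for Kullback–Leibler divergence.

**Lemma 2.** *For small $\delta$:*

*(a) $P=(1-w)\Pi+w\pi^{\otimes3}+w\delta^2U+O(w\delta^5)$.*

*(b) The true model on the star tree of height $T$ satisfies $\mathrm{KL}(P\,\|\,P_{(T,T,T)})\le C_0w\delta^7$.*

*(c) On nonconstant patterns, $D(x,y,z)=w\,\pi_x\,E[e^{2uQ}(x,y)]\,\pi_z+O(w\delta^3)$. Here $u$ is the coalescence time of A and B, conditioned to lie in $[\rho_1,\rho_0]$.*

A *good fit* is any model $(\hat\pi,\hat Q,\hat\nu)$, together with lengths $0\le a\le b$, such that $\mathrm{KL}(P\,\|\,\hat P_{(a,a,b)})\le C_0w\delta^7$. The next lemma shows that all good fits respond to changes in branch lengths in the same way, even though $\hat\nu$ is arbitrary. Lemma 4 shows that this response has the wrong sign.

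**Lemma 3.** *For small $\delta$, every good fit has $a>0$ and $b/a=1+O(\delta)$. Moreover, uniformly for $t\in[a,b]^3$ and $i\in\{A,B,C\}$,*

$$\hat P_t=(1+O(\delta))\,P,\qquad a\,\partial_i\hat P_t=w\delta^2U^i+o(w\delta^3),$$

*where $\partial_i=\partial/\partial t_i$.*

**Lemma 4.** *For small $\delta$, every good fit, and every $t\in[a,b]^3$,*

$$a\,(\partial_A-\partial_C)\sum_{\mathbf x}D(\mathbf x)\log\hat P_t(\mathbf x)\ \ge\ c\,w\delta^2 .$$

Thus, the loci that coalesce in the internal branch, all of which have the correct topology, favor making A the outgroup.

**Theorem 5.** *Let $K\ge2$, and let $\sigma$ be a binary clocklike species tree on $n\ge3$ taxa, with positive branch lengths specified up to scale. There exist a GTR matrix with positive substitution rates and an $\alpha_0>0$ with the following property. For every $\alpha\le\alpha_0$ and $p\in[0,1)$, there are a scale for $\sigma$ and a value of $\theta$, common to all populations, such that under Assumptions 1 and 2, for every family $\mathcal F$ containing the generating GTR+Γ+I model,*

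$$\Pr\big(\text{for every triple, both wrong topologies score strictly higher than the true one}\big)\to1$$

*as $m\to\infty$. Every $\theta>0$ arises for some such $\alpha$ and $p$.*

**Corollary 6.** *In the setting of Theorem 5, suppose that each cherry (two-taxon clade) of the supertree must be the cherry of some input triple. Then, with probability tending to 1, the SMRT-ML tree contains no cherry of the species tree.*

The mincut and modified mincut algorithms (Semple and Steel 2000; Page 2002) have this property. Their clades are connected in the graph that joins two taxa when an input triple groups them.

For the positive result, let $[x]$ be the class of base $x$ (purine or pyrimidine), and let $\pi_{[x]}$ be the frequency of that class. A TN93 matrix has the form

$$Q_{xy}=\pi_y\left(\beta+1_{[x]=[y]}\,\eta_{[x]}/\pi_{[x]}\right)\quad(x\neq y),\qquad\beta>0 .$$

It *favors transitions* if both values of $\eta$ are positive. Say that $x$ is *closer* to $y$ than $z$ is if either $x=y\ne z$ or $[x]=[y]\ne[z]$.

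**Lemma 7.** *Consider a TN93 model with both $\eta\ge0$ and any rate distribution. For $0<a<b$, put*

$$\Delta(x,y,z)=P_{(a,a,b)}(x,y,z)-P_{(a,a,b)}(z,y,x).$$

*If $x$ is closer to $y$ than $z$ is, then $\Delta\ge0$, with strict inequality when $x=y$ or $\eta_{[y]}>0$. If neither is closer, then $\Delta=0$. If $x=y\ne z$, then $\lim_{b\downarrow a}\Delta/(b-a)>0$.*

**Theorem 8.** *Under Assumptions 1 and 2, let the data follow a TN93 model that favors transitions, with any rate distribution and any positive $\theta$ in each population. Let $\mathcal F$ be any family of TN93 models with both $\eta\ge0$ and arbitrary rate distributions. With probability tending to 1, for every triple, each unresolved or wrongly resolved fit with positive likelihood is strictly beaten by a correctly resolved tree under the same model. On this event, SMRT-ML returns the species tree, provided that the suprema defining the scores are attained and the supertree displays all input triples when they are compatible.*

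All proofs are in the Appendix.

## Discussion

### Overview of Results and Implications

Consistency of SMRT-ML depends on the substitution model. It does not follow from the absence of anomalous three-taxon gene trees, even when the substitution model is correct. Enlarging the fitted family does not repair the example, because Theorem 5 allows all reversible matrices and all rate distributions.

The failure requires a mixture of gene trees. On one resolved tree ((AB)C), our model makes A and B agree at a site more often than B and C do. Every fit with topology ((BC)A) satisfies the reverse weak inequality, so its divergence from the true distribution is bounded away from 0. The same applies to ((AC)B). ML would therefore recover each gene tree from a sufficiently long locus.

By equation (3), the excess agreement between A and B also survives concatenation. Pairwise signal of this kind underlies consistent distance methods (Dasarathy et al. 2015; Allman et al. 2019). The alignment thus determines the species tree even though ML misreads it.

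### Why the Signal Is Reversed

The slow sites place the fitted tree at about the typical coalescence time, where the fast sites are saturated. Yet the fast sites carry most of the signal in $D$, because they record the few loci at which A and B coalesce early. The fitted model can treat an excess of a pattern only as evidence of a single substitution at a slow site.

The patterns $(1,1,0)$ and $(2,2,0)$ strongly support ((AB)C). However, a single substitution rarely produces them, so they receive almost no weight. Meanwhile, state 1 is farther than state 2 from the common state, which makes $(1,2,2)$ more frequent than $(2,2,1)$. This difference receives the large weight $H_{21}$ and points to ((BC)A). Under TN93 with a transition bias, Lemma 7 shows that every such difference has the same sign on all time scales, so no reversal is possible.

### Scope of the Example

The parameters are extreme, and we do not claim that the error is common in real data. The fast sites are saturated on the time scale of coalescence, and small values of $\theta$ are reached only by taking $p$ close to 1. We have not computed how small $\delta$ must be.

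The proof uses a wide gap between the fastest category and the others. It does not settle GTR with a single rate or with continuous gamma rates. It also does not cover triples rooted with an outgroup.

## Appendix

### Coordinates for Site Pattern Distributions

Let $(\hat\pi,\hat Q,\hat\nu)$ be a model with $1/2\le\hat\pi_y/\pi_y\le2$ for $y\in R$. Write

$$\langle g\rangle=\sum_x\hat\pi_xg(x),\qquad M(s)=\int e^{-sr}\hat\nu(dr).$$

Set $\psi_0=1$ and $\lambda_0=0$. Choose eigenfunctions $\hat Q\psi_j=-\lambda_j\psi_j$, with $0\le\lambda_1\le\lambda_2\le\lambda_3$, such that $\langle\psi_j\rangle=0$ and $\langle\psi_i\psi_j\rangle=\delta\,1_{i=j}$ for $i,j\ge1$. For $j\ge1$, these conditions give $\psi_j=O(1)$ on $R$, $\psi_j(0)=O(\delta)$, and $\langle|\psi_j|\rangle=O(\delta)$.

For an array $X$, define

$$X[i,j,k]=\sum_{x,y,z}X(x,y,z)\,\psi_i(x)\psi_j(y)\psi_k(z).$$

The indicator function of state $x$ equals $\hat\pi_x+\sum_{j\ge1}\delta^{-1}\hat\pi_x\psi_j(x)\psi_j$, and these coefficients are bounded. Hence the largest entry and the largest coordinate of $X$ agree in absolute value up to a constant factor. Direct calculation gives

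$$\hat P_t[i,j,k]=\langle\psi_i\psi_j\psi_k\rangle\,M(\lambda_it_A+\lambda_jt_B+\lambda_kt_C),\tag{4}$$

$$U^C[i,j,k]=\sum_x\pi_x\,\psi_i(x)\psi_j(x)\,(Q\psi_k)(x),\tag{5}$$

and similarly for $U^A$ and $U^B$. Equation (5) involves the true $\pi$ and $Q$. The factor $\langle\psi_i\psi_j\psi_k\rangle$ is $O(\delta)$ unless all three indices are 0, and it vanishes if exactly one is nonzero.

### Proof of Lemma 1

First set $\varepsilon_*=0$, and let $\varphi=(2,1,1/73)$. The identities

$$48(2-1)=24\cdot1\cdot2,\qquad 48(1-2)+146\cdot\tfrac{72}{73}=24\cdot4\cdot1,\qquad -146\cdot\tfrac{72}{73}+\tfrac{10515}{73}=24\cdot\tfrac18\cdot\tfrac1{73}$$

say that $W\varphi=24\varphi$. Because $\varphi>0$ and $W$ is irreducible, $\gamma_1=24$ is simple and $\varphi_1$ is proportional to $\varphi$. Also, $\gamma_3\ge W_{33}=8\cdot10661$, so $2\gamma_3>3\gamma_1$.

We have $H_{12}<4$, $H_{21}=12$, and $H_{23}<2$. Therefore

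$$\Psi(\varphi\otimes\varphi)=2H_{12}-H_{21}+\tfrac{72}{73}H_{23}-\tfrac{72}{73^2}H_{32}+\tfrac{10515}{5329}<8-12+2+2=0 .$$

By continuity, $2\gamma_3>3\gamma_1$ and $\Psi(\varphi_1\otimes\varphi_1)<0$ remain true for some $\varepsilon_*>0$. For this value, $e^{s\gamma_1}\Psi(\kappa_s)\to\Psi(\varphi_1\otimes\varphi_1)<0$ as $s\to\infty$. ∎

### Proof of Lemma 2

Use the coordinates of the true model. The entries of $Q$ are bounded, so $\lambda_3=O(1)$. Cauchy interlacing gives $\lambda_1\ge\gamma_1$. Let $G_t$ be the pattern distribution at rate 1, let $|t|=t_A+t_B+t_C$, and let $d(t)$ be the smallest distance between two leaves. Equations (4) and (5), with $M(s)=e^{-s}$, give for all $t\geq0$

$$G_t=\Pi+O(\delta|t|),\qquad G_t=\Pi+\sum_it_iU^i+O(\delta|t|^2),\qquad G_t=\pi^{\otimes3}+O(\delta e^{-\gamma_1d(t)}),\tag{6}$$

$$G_{(u,u,b)}(x,y,z)=\pi_xe^{2uQ}(x,y)\,\pi_z+O(\delta e^{-\gamma_1b}).\tag{7}$$

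Under $S$, the three branch lengths are exchangeable and $E(t_A+t_B)=2(\rho_0+T)$. Hence $Et_i=\rho_0+T$. Also, $E|t|^2=O(T^2)$. Since $\bar rT=\delta^2$, the $K-1$ slow categories contribute

$$(K-1)w\Pi+w\delta^2U+O(w\delta^5).$$

The first coalescence occurs at $\rho_0$ plus an exponential time with mean $T/3$. Thus $Ee^{-\gamma_1d(t)}=O(1/T)$, and the fast category contributes $w\pi^{\otimes3}+O(w\delta^7)$. Invariable sites contribute $p\Pi$. This proves the expansion in (a) for $S$. Because $f=O(1/T)$ and $D-S=O(w)$, it also holds for $P$.

Now $U=O(\delta)$, and $U\ge0$ on nonconstant patterns. Since $1-w\ge1/2$, it follows that

$$P(\mathbf x)\asymp\begin{cases}w\delta^j&\text{if }\mathbf x\text{ is nonconstant with }j\text{ rare entries},\\ \delta&\text{if }\mathbf x=(y,y,y),\ y\in R,\\ 1&\text{if }\mathbf x=(0,0,0).\end{cases}\tag{8}$$

By equation (6), $P_{(T,T,T)}$ has the same expansion as $P$. Bounding KL by the chi-squared divergence gives $O(w^2\delta^{10}/(w\delta^3))$, which proves (b).

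Under $D$, we have $t=(u,u,b)$, where $b$ is at least twice an exponential variable with mean $T$, and $E|t|=O(T)$. By equation (6), the slow categories contribute $O(w\delta^3)$ to nonconstant patterns. Applying equation (7) to the fast category proves (c). ∎

### Proof of Lemma 3

Write $\hat P=\hat P_{(a,a,b)}$.

*Step 1: Entrywise accuracy.* The inequality $\sum(\sqrt P-\sqrt{\hat P})^2\le\mathrm{KL}$ gives

$$|\hat P-P|\le2\sqrt{P\cdot\mathrm{KL}}+\mathrm{KL}.$$

By equation (8), $\hat P=(1+O(\delta^2))P$. Furthermore, $\hat P-P$ is $O(w\delta^4)$ on nonconstant patterns and $O(\delta^4)$ on rare constant patterns. Taking marginals at the rare states gives $\hat\pi=\pi+O(\delta^4)$, so we may use the coordinates of the fitted model.

Define $\hat\Pi$ from $\hat\pi$ in the same way as $\Pi$. Lemma 2(a) now gives, on nonconstant patterns,

$$\hat P=(1-w)\hat\Pi+w\hat\pi^{\otimes3}+w\delta^2U+O(w\delta^4).\tag{9}$$

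Both $\hat P$ and the main term on the right have marginal $\hat\pi$ at A. Hence equation (9) holds on constant patterns as well.

*Step 2: Values of the Laplace transform.* Define the increasing, concave function

$$N(s)=\frac{1-w-M(s)}{w\delta^2}.$$

For $(i,j,k)\ne(0,0,0)$, equations (4), (5), and (9) give

$$\langle\psi_i\psi_j\psi_k\rangle\,N(a\lambda_i+a\lambda_j+b\lambda_k)=-\big\langle(Q\psi_i)\psi_j\psi_k+\psi_i(Q\psi_j)\psi_k+\psi_i\psi_j(Q\psi_k)\big\rangle+O(\delta^2).\tag{10}$$

Here and below, exchanging averages under $\pi$ and $\hat\pi$ costs only $O(\delta^4)$.

Put $\xi_j=2a\lambda_j$, $h=b\lambda_1$, and $\hat\gamma_j=N(\xi_j)/2$. Taking $k=0$ and $i,j\ge1$, and using the reversibility of $Q$, we obtain

$$\langle\psi_i\,Q\psi_j\rangle=-\delta\hat\gamma_j1_{i=j}+O(\delta^2).$$

The left side is $O(\delta)$, so $\hat\gamma_j=O(1)$. Because $N(0)=-\delta^{-2}$, we have $\xi_1>0$, and hence $a>0$ and $h>0$. Also, $\langle Q\psi_j\rangle=O(\delta^4)$. Expanding $Q\psi_j$ in the basis $\psi_0,\dots,\psi_3$ therefore gives, at every state,

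$$Q\psi_j=-\hat\gamma_j\psi_j+O(\delta).\tag{11}$$

The restrictions of $\psi_1,\psi_2,\psi_3$ to $R$ are bounded and $\mu$-orthonormal up to $O(\delta)$. They satisfy $W\psi_j=\hat\gamma_j\psi_j+O(\delta)$, with $\hat\gamma_1\le\hat\gamma_2\le\hat\gamma_3$. Along any sequence of good fits with $\delta\to0$, every limit point is thus an ordered orthonormal eigenbasis of $W$. Consequently, uniformly over good fits, $\hat\gamma_j=\gamma_j+o(1)$ and, after a choice of sign, $\psi_1=\varphi_1+o(1)$ on $R$. In particular, $\langle\psi_j^2\psi_1\rangle\ge c\delta$ for $j\ge1$.

Substituting equation (11) into equation (10), with indices $(j,j,1)$ and $(1,0,1)$, gives

$$N(\xi_j+h)-N(\xi_j)=\hat\gamma_1+O(\delta)\quad(j=1,2,3),\qquad N((a+b)\lambda_1)-N(\xi_1)=O(\delta).\tag{12}$$

*Step 3: $N$ is nearly linear.* We have $(a+b)\lambda_1=\xi_1+h(b-a)/b$. By concavity and equation (12),

$$O(\delta)\ \ge\ \frac{b-a}{b}\,(\hat\gamma_1+O(\delta)).$$

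Thus $b/a=1+O(\delta)$ and $\xi_1=(2+O(\delta))h$. In particular, $\xi_1\ge h$.

Write $v=hr$, and define the measure

$$\omega(dr)=\frac{e^{-\xi_1r}(1-e^{-v})}{w\delta^2}\,\hat\nu(dr).$$

Its total mass is $N(\xi_1+h)-N(\xi_1)=\gamma_1+o(1)$. Since $N(\xi_3)=2\gamma_3+o(1)$ and $N(\xi_1+h)=3\gamma_1+o(1)$, Lemma 1 implies $\xi_3-\xi_1\ge h$. Subtracting the case $j=3$ of equation (12) from the case $j=1$ therefore gives

$$\int(1-e^{-v})\,d\omega\le\int\big(1-e^{-(\xi_3-\xi_1)r}\big)\,d\omega=O(\delta).\tag{13}$$

Let $V=3\log(1/\delta)$. The inequality $v\le(1+v)(1-e^{-v})$ and equation (13) give $\int_{v\le V}v\,d\omega=O(\delta V)$. For the remaining rates, $\xi_1\ge h$ implies

$$(1-e^{-V})\,\hat\nu(v>V)\le1-M(\xi_1)=O(w),\qquad\int_{v>V}v\,d\omega\le\frac{Ve^{-V}}{w\delta^2}\,\hat\nu(v>V)=O(\delta V).$$

Hence $\int v\,d\omega=o(1)$.

For $x\ge0$, we have $|ve^{-xv}/(1-e^{-v})-1|\le(1+x)v$. Thus, uniformly for $0\le x\le x_*:=4\gamma_3/\gamma_1$,

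$$hN'(\xi_1+xh)=\int\frac{ve^{-xv}}{1-e^{-v}}\,d\omega=\gamma_1+o(1).\tag{14}$$

Integration gives $N(\xi_1+xh)=\gamma_1(2+x)+o(1)$ on this range. Because $N$ is increasing and $N(\xi_j)=2\gamma_j+o(1)$, each $\xi_j$ lies in the range, and

$$a\lambda_j=\xi_j/2=h\,(\gamma_j/\gamma_1+o(1)).\tag{15}$$

*Step 4: Derivatives.* Let $t\in[a,b]^3$. If $k=0$, or if $i=j=0$, then both $\partial_C\hat P_t[i,j,k]$ and $U^C[i,j,k]$ vanish. Otherwise, $s=\lambda_it_A+\lambda_jt_B+\lambda_kt_C$ satisfies

$$\xi_1\le s\le3b\lambda_3\le\xi_1+x_*h.$$

By equations (4), (14), and (15),

$$a\,\partial_C\hat P_t[i,j,k]=-w\delta^2\langle\psi_i\psi_j\psi_k\rangle\,a\lambda_kN'(s)=-w\delta^2\gamma_k\langle\psi_i\psi_j\psi_k\rangle+o(w\delta^3).$$

By equations (5) and (11), $U^C[i,j,k]=-\gamma_k\langle\psi_i\psi_j\psi_k\rangle+o(\delta)$. This proves the derivative formula for C. The arguments for A and B are identical.

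Finally, $a\,\partial_i\hat P_t=O(w\delta^3)$ and $b/a=1+O(\delta)$, so $\hat P_t=\hat P+O(w\delta^4)$. Equation (8) then gives $\hat P_t=(1+O(\delta))P$. ∎

### Proof of Lemma 4

Row 0 of $Q$ is $O(\delta)$. Hence, for $x,y\in R$ and bounded $s$,

$$e^{sQ}(x,y)=\mu_y\kappa_s(x,y)+O(\delta).$$

Let $\kappa=E\kappa_{2u}$. The variable $2u$ lies in a fixed compact subset of $[s_0,\infty)$. Lemma 1 and the linearity of $\Psi$ therefore give $\Psi(\kappa)\le-c$.

By Lemma 2(c), $D=O(w\delta)$ on nonconstant patterns, and $D=O(w\delta^2)$ on those with three rare entries. Also, $D(y,y,y)\le\pi_y$. Equation (8) and Lemma 3 then give $D/\hat P_t=O(1/\delta)$ on every pattern. Consequently,

$$a(\partial_C-\partial_A)\sum D\log\hat P_t=w\delta^3\sum_{y\ne z}F_{yz}\left[\frac{D(y,y,z)}{\hat P_t(y,y,z)}-\frac{D(z,y,y)}{\hat P_t(z,y,y)}\right]+o(w\delta^2).\tag{16}$$

Here we used that $U^C-U^A$ equals $\delta F_{yz}$ at $(y,y,z)$ and $-\delta F_{yz}$ at $(z,y,y)$ for $y\neq z$, and vanishes elsewhere. The sum has three kinds of terms.

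- **Both $y$ and $z$ rare.** Both denominators are $w\delta^3(\mu_y^2\mu_z+F_{yz}+O(\delta))$. The numerators are $w\delta^2(\mu_y^2\mu_z\kappa(y,y)+O(\delta))$ and $w\delta^2(\mu_y^2\mu_z\kappa(y,z)+O(\delta))$. The contribution is $w\delta^2H_{yz}[\kappa(y,y)-\kappa(y,z)]+O(w\delta^3)$.
- **$y$ rare and $z=0$.** Both denominators are $w\delta^2(\mu_y^2+O(\delta))$. The numerators are $w\delta(\mu_y^2\kappa(y,y)+O(\delta))$ and $O(w\delta^2)$. The contribution is $w\delta^2F_{y0}\kappa(y,y)+O(w\delta^3)$.
- **$y=0$.** Both ratios are $O(1)$, so the contribution is $O(w\delta^3)$.

The right side of equation (16) is therefore $w\delta^2(\Psi(\kappa)+o(1))$. This proves the lemma after reducing $c$. ∎

### Proof of Theorem 5

Fix $\delta$ small enough that Lemmas 2–4 hold for all triples. Choose $\alpha_0$ so that $\bar r\le\delta^8$ for all $\alpha\le\alpha_0$. Fix $\alpha$, $p$, and a triple with species topology ((AB)C).

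Because $\mathcal F$ contains the true model, Lemma 2(b) shows that $\Lambda_{((AB)C)}(P)$ equals the supremum over good fits in $\mathcal F$. We show that a tree of topology ((BC)A) beats each good fit by a margin that does not depend on the fit.

Given a good fit, put $\ell(t)=\sum P\log\hat P_t$ and $g=cfw\delta^2>0$, with $c$ from Lemma 4. The function $\sum S\log\hat P_t$ is symmetric in the three lengths. Using equation (3) and integrating Lemma 4 along the segment from $(a,a,b)$ to $(b,a,a)$, we obtain

$$\ell(b,a,a)-\ell(a,a,b)\ge g\,(b/a-1).\tag{17}$$

This margin vanishes at the star, so we treat nearly unresolved fits separately. At $(a,a,a)$, the same symmetry and Lemma 4 give $a(\partial_A-\partial_C)\ell\ge g$. The symmetry of $P$ in A and B gives $\partial_A\ell=\partial_B\ell$ there.

Consider $\hat P_{az}$ as a function of $z\in[1/2,2]^3$. Its first and second derivatives are bounded independently of the fit, by equation (4) and the boundedness of $ve^{-v}$ and $v^2e^{-v}$. The entries of $\hat P_{(a,a,a)}$ are bounded below independently of the fit, by Lemma 3. Hence there are $\varepsilon_0>0$ and $C_1$, independent of the fit, such that the first and second partial derivatives of $z\mapsto\ell(az)$ are at most $C_1$ in absolute value when $\max_i|z_i-1|\le\varepsilon_0$.

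Set $\varepsilon=\min\{\varepsilon_0/2,\ g/(16C_1)\}$. Taylor's theorem gives

$$\ell\big(a(1+2\varepsilon),a(1-\varepsilon),a(1-\varepsilon)\big)\ge\ell(a,a,a)+g\varepsilon-8C_1\varepsilon^2\ge\ell(a,a,a)+g\varepsilon/2.\tag{18}$$

Let $\varepsilon'=\min\{\varepsilon_0,\ g\varepsilon/(4C_1)\}$. If $b/a-1\le\varepsilon'$, then $\ell(a,a,b)\le\ell(a,a,a)+g\varepsilon/4$, so the tree in equation (18) wins by at least $g\varepsilon/4$. Otherwise, the tree in equation (17) wins by at least $g\varepsilon'$. Both trees have topology ((BC)A). Taking suprema, and using the symmetry in A and B, we conclude that

$$\Lambda_{((AC)B)}(P)=\Lambda_{((BC)A)}(P)>\Lambda_{((AB)C)}(P).\tag{19}$$

Each observed pattern frequency has mean $P(\mathbf x)$ and variance at most $\sum_iL_i^2/(\sum_iL_i)^2$. Thus $q\to P$ in probability, as in Lemma 1 of DeGiorgio and Degnan (2010). On the interior of the simplex, each $\Lambda_\tau$ is a finite supremum of linear functions, so it is convex and continuous. Since $P$ lies in the interior, both wrong topologies outscore the true one at $q$ with probability tending to 1. A union bound covers all $\binom n3$ triples.

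Finally, equation (2) has the form $\theta=(1-p)\theta_0(\alpha)$, where $\theta_0(\alpha)\to\infty$ as $\alpha\to0$. Every $\theta>0$ is therefore attained. ∎

### Proof of Corollary 6

If $\{A,B\}$ is a cherry of the species tree, then ((AB)C) is the true triple for every other taxon C. On the event in Theorem 5, none of these triples is selected. No input triple has the cherry $\{A,B\}$, so the output does not have it either. ∎

### Proof of Lemma 7

First suppose that all sites have rate 1. We use the standard description of TN93 by two kinds of events (Felsenstein 2004). A global event, at rate $\beta$, redraws the base from $\pi$. A local event, at rate $\eta_{[x]}$, redraws it from $\pi$ restricted to the current class.

Fix $y$, write $\eta=\eta_{[y]}$, and let $y'$ be the other base in its class. With local events only, the probability of moving from $y$ to $x$ in time $d$ is $\pi_xJ_d(x)$, where

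$$J_d(x)=1_{[x]=[y]}\,\frac{1-e^{-\eta d}}{\pi_{[y]}}+1_{x=y}\,\frac{e^{-\eta d}}{\pi_y}.$$

Call a branch *free* if it has no global event. A leaf whose branch is not free has law $\pi$, independently of the other leaves. If at most one branch is free, or if exactly A and C are free, the contribution to $\Delta$ is 0.

If all three branches are free, all three bases belong to one class. The contribution to $\Delta(y,y,y')$ is then

$$e^{-\beta(2a+b)}\,\pi_y^2\,[J_{2a}(y)-J_{a+b}(y)]\ge0 .$$

The contribution to $\Delta(y',y,y)$ is its negative, and all other contributions with middle base $y$ are 0.

The events that exactly A and B are free, and that exactly B and C are free, have probabilities

$$c_1=e^{-\beta(2a+b)}(e^{\beta b}-1),\qquad c_2=e^{-\beta(2a+b)}(e^{\beta a}-1).$$

Together they contribute $\pi_x\pi_y\pi_z[Z(x)-Z(z)]$ to $\Delta$, where $Z=c_1J_{2a}-c_2J_{a+b}$. The function $Z$ vanishes outside $[y]$, and $Z(y')=0$ if $\eta=0$. If $\eta>0$, then $Z(y')>0$, because

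$$\frac{c_1}{c_2}\ge\frac ba>\frac{a+b}{2a}\ge\frac{1-e^{-\eta(a+b)}}{1-e^{-2\eta a}} .$$

Finally,

$$Z(y)-Z(y')\ge(c_1-c_2)\,e^{-2\eta a}/\pi_y>0,$$

and $c_1-c_2$ has a positive derivative in $b$ at $b=a$. These facts prove all assertions at rate 1.

For a general rate distribution, replace $(a,b)$ by $(ra,rb)$ and integrate over $r$. Differentiation under the integral is justified by the spectral expansion and the boundedness of $ve^{-v}$. ∎

### Proof of Theorem 8

Fix a triple with species topology ((AB)C). The distribution $D$ is a mixture of distributions $P_{(a,a,b)}$ with $0<a<b$. By equation (3) and Lemma 7, $P(x,y,z)>P(z,y,x)$ whenever $x$ is closer to $y$ than $z$ is. With probability tending to 1, the observed frequencies $q$ are all positive and satisfy these finitely many inequalities, as well as their counterparts with A and B exchanged. Work on this event.

Fix a fitted model, and put $\ell(t)=\sum q\log\hat P_t$. A fit with $a=0$ has likelihood 0, so let $0<a<b$. Pairing each pattern with its reversal gives

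$$\ell(a,a,b)-\ell(b,a,a)=\sum\,[q(x,y,z)-q(z,y,x)]\,\log\frac{\hat P_{(a,a,b)}(x,y,z)}{\hat P_{(a,a,b)}(z,y,x)},$$

where the sum is over patterns in which $x$ is closer to $y$ than $z$ is. By Lemma 7, every term is nonnegative, and the terms with $x=y$ are positive. Hence $(a,a,b)$ strictly beats $(b,a,a)$. Exchanging A and B shows that it also beats $(a,b,a)$.

Dividing by $b-a$ and letting $b\downarrow a$ gives $\partial_C\ell>\partial_A\ell$ at the star. Likewise, $\partial_C\ell>\partial_B\ell$ there. The star is therefore beaten by $(a-\varepsilon,a-\varepsilon,a+2\varepsilon)$ for small $\varepsilon>0$.

A union bound covers all triples. When the suprema are attained, the true topology has the strictly highest score for every triple. These triples determine the species tree (Steel 1992). ∎
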